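# SIGNED ENSEMBLE SAMPLING IN LINEAR MDPS NEEDS NEARLY $dH$ MEMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble sampling explores by following, for a whole episode, one of $m$ value functions fitted to persistently perturbed data. In linear bandits, about $d$ members are necessary and sufficient. In linear Markov decision processes (MDPs) with horizon $H$, the known guarantee for the standard, signed algorithm asks for $\widetilde{\mathcal O}(dH)$ members. We prove that the factor $H$ is necessary. For every horizon, every dimension above a polylogarithmic threshold and every polynomially bounded tuning, an ensemble smaller than $dH$ by a polylogarithmic factor suffers linear regret on some two-action linear MDP. The failure has high probability, starts after polynomially many episodes, and uses only initial states fixed in advance. The critical ensemble size is therefore $\widetilde\Theta(dH)$, or one member per parameter. Since $\widetilde{\mathcal O}(d)$ members suffice when perturbations enter through their absolute value, the two variants can require exponentially different ensemble sizes. We also show that in tabular MDPs the absolute variant attains square-root regret with three members, whatever the number of states or the horizon.

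## 1 INTRODUCTION

Ensembles are a common substitute for posterior sampling in reinforcement learning (RL). Bootstrapped DQN and its relatives train several value functions on differently perturbed copies of the data and give each episode to one of them (Osband et al., 2016; 2018; 2019). This is attractive only if a few members are enough, so the required ensemble size is a basic question.

For linear bandits the answer is known up to logarithms: $\widetilde{\mathcal O}(d)$ members suffice and $d/2$ do not (Janz et al., 2026). For linear MDPs, Anonymous (2027) analyze two modes of an algorithm called **ES-LSVI**. The *signed* mode is the usual form of ensemble sampling, and they prove square-root regret for it with $\widetilde{\mathcal O}(dH)$ members. Their *absolute* mode needs only $\widetilde{\mathcal O}(d)$.

The factor $H$ enters their proof when the perturbations of all steps are stacked and controlled in every direction of $\mathbb R^{dH}$. It could plausibly be an artifact. Each regression has dimension $d$, only one direction matters in an episode, and the environment never sees the perturbations. No bandit instance can settle the matter, because bandits never need more than $\widetilde{\mathcal O}(d)$ members.

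We show that the factor is a property of the algorithm. Our contributions are as follows:

- We prove that the signed mode needs $\widetilde\Omega(dH)$ members, matching the upper bound (Theorem 1). Below this size, all members can come to prefer the same suboptimal action.
- We construct an MDP in which the algorithm amplifies the $m^{-1/2}$ sampling fluctuations of its own ensemble into unanimous decisions. These decisions leave a small negative bias in each of nearly $dH$ parameters, and the Bellman recursion adds the biases up.
- We prove that in tabular MDPs the absolute mode works with an ensemble of constant size, without clipping or optimistic default values (Theorem 2).

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=(x^\top Ax)^{1/2}$, and $e_i$ is a coordinate vector. The letters $c,C$ denote positive universal constants, and $\mathrm{poly}(x)$ denotes a quantity bounded by a universal power of $x$. A tilde on $\mathcal O,\Omega,\Theta$ hides logarithmic factors.

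**Markov decision process.** An episodic MDP has horizon $H$, kernels $P_h$ and deterministic rewards $r_h\in[0,1]$. Episode $k$ starts at $s_{k,1}$, and the agent follows a policy $\pi_k$. With the usual value functions,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big].$$
As in Jin et al. (2020) and Anonymous (2027), the initial state may vary with $k$. Throughout this paper, the sequence of initial states is fixed before the interaction.

**Definition 1** (Linear MDP)**.** *An MDP is linear in known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$ if $r_h=\langle\phi,\omega_h\rangle$ and $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$, where $\|\omega_h\|_2\le\sqrt d$ and $\|\int V\,d\mu_h\|_2\le\sqrt d\,\|V\|_\infty$ for all bounded $V$.*

## 3 ALGORITHMS

We recall **ES-LSVI** (Anonymous, 2027), omitting the episode index.

**Persistent perturbations.** Member $j\in[m]$ draws $g_h^j\sim\mathcal N(0,\eta^2I_d)$ once for each step. It also draws $\xi_{i,h}^j\sim\mathcal N(0,\eta^2)$ once for each transition, after that transition is collected. Summing over past episodes, put
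$$\Lambda_h=\lambda I+\sum_i\phi_{i,h}\phi_{i,h}^\top,\qquad \zeta_h^j=\lambda g_h^j+\sum_i\phi_{i,h}\xi_{i,h}^j,\qquad z_h^j=\Lambda_h^{-1}\zeta_h^j .$$

**Signed and absolute estimates.** Starting from $V_{H+1}^j=0$, let
$$\hat\theta_h^j=\Lambda_h^{-1}\sum_i\phi_{i,h}\big[r_{i,h}+V_{h+1}^j(s_{i,h+1})\big],\qquad
\widetilde Q_h^j=\langle\phi,\hat\theta_h^j\rangle+\begin{cases}\langle\phi,z_h^j\rangle&\text{(signed)},\\ |\langle\phi,z_h^j\rangle|&\text{(absolute)}.\end{cases}$$
Then $Q_h^j=\mathrm{bdd}[\widetilde Q_h^j]$ and $V_h^j=\max_aQ_h^j$. In episode $k$, the agent draws $J_k$ uniformly from $[m]$ and acts greedily for $Q^{J_k}$.

**Remark 1** (Value-bounding operator)**.** *Our lower bound assumes only that $Q_h^j(s,a)=\widetilde Q_h^j(s,a)$ whenever $\|\phi(s,a)\|_{\Lambda_h^{-1}}\le\alpha$. This covers the identity operator. It also covers the operator of Zanette et al. (2020) and Anonymous (2027), with $\alpha$ their lower threshold.*

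## 4 THEORETICAL RESULTS

### 4.1 Regret Bounds

**Theorem 1** (Lower bound for the signed mode)**.** *There is a universal constant $C$ with the following property. Let $H\ge4$ and $B\ge dH$, and suppose that*
$$d\ge\log^CB,\qquad 1\le m\le\frac{dH}{\log^CB},\qquad \lambda,\eta\in[1/B,B],\qquad \alpha\ge1/B .$$
*Then there exist a finite two-action linear MDP of dimension $d$ and horizon $H$, and a deterministic sequence of initial states equal to one state $s_\star$ after episode $B^C$, such that the following holds with probability at least $1-1/B$. In each episode $k\in(B^C,e^B]$, every member of the signed ensemble strictly prefers the suboptimal action at $s_\star$, and*
$$\mathrm{Regret}(K)\ge B^{-C}K-1\qquad\text{for all }K\le e^B .$$

**Discussion of Theorem 1.** Anonymous (2027, Theorem 1) obtain regret $\widetilde{\mathcal O}(d^2H^2\sqrt{KH}+d^4H^5)$ in the signed mode with $m=\widetilde{\mathcal O}(dH)$. At a fixed confidence level, their tuning satisfies our conditions with $B=\mathrm{poly}(dH\log K)$. Shrinking their ensemble by a polylogarithmic factor therefore raises the regret to $K/\mathrm{poly}(dH\log K)-1$. Other polynomial tunings fail in the same way.

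The absolute mode has square-root regret with $\widetilde{\mathcal O}(d)$ members on every linear MDP, including ours (Anonymous, 2027, Theorem 1). Take $d$ polylogarithmic in $H$ and $K$ a large polynomial in $H$. Then the absolute mode needs $\mathrm{polylog}(H)$ members, while the signed mode needs $H/\mathrm{polylog}(H)$.

The theorem also bears on computational cost. A signed ensemble that works on all linear MDPs holds $\widetilde\Omega(d^2H^2)$ perturbation parameters. The Gram matrices needed to draw exact Gaussian perturbations hold only $d^2H$ numbers.

In tabular MDPs, the absolute mode needs no dependence on the dimension either.

**Theorem 2** (Constant ensembles in the absolute mode)**.** *Consider an MDP with $S$ states, $A$ actions and one-hot features. Run the absolute mode with $\lambda=1$ and $\mathrm{bdd}$ the identity. For suitable $\eta$, and with constants depending on $m$:*

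1. *If $m\ge2$, then $\mathbb E\,\mathrm{Regret}(K)\le\widetilde{\mathcal O}\big(H^3S^{3/2}A^{1/2}K^{\frac12+\frac1{2m}}\big)$.*
2. *If $m\ge3$, then with probability at least $1-\delta$, $\mathrm{Regret}(K)\le\widetilde{\mathcal O}\big((SH/\delta)^{\frac1{m-2}}H^3S^{3/2}\sqrt{AK}\big)$.*

### 4.2 Regret Analysis

We outline the proof of Theorem 1. Appendix B contains complete proofs of both theorems.

**Step 1. A vote.** Let $Y$ be a feature coordinate with no effect on rewards or transitions. The agent chooses between two equally good actions whose estimated values depend on $Y$ with opposite signs. The difference between their visit counts records the ensemble's vote. It has relative size about $m^{-1/2}$ and is correlated with the ensemble mean of the perturbation of $Y$.

**Step 2. Amplification.** Each action supplies data to its own group of irrelevant coordinates. At the next decision, maximization makes a group more attractive when it has less data. We arrange these effects so that each round at least doubles the imbalance. After logarithmically many rounds, the whole ensemble agrees on the sign of the original vote.

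**Step 3. Selection bias.** The last round collects more data on $Y$ exactly when the vote was positive. Upward fluctuations are then diluted, while downward ones are kept. Each member's perturbation of $Y$ acquires a mean of about $-m^{-1/2}$ standard deviations.

**Step 4. Accumulation over the horizon.** Steps 1–3 use polylogarithmically many coordinates at two steps, so nearly $dH$ independent copies fit in the MDP. The optimal policy from $s_\star$ passes through all of their $Y$ coordinates. A temporarily attractive detour lets the agent learn the rest of this path while collecting almost no new data on those coordinates. The total bias is then about $dH/\sqrt m$, against a spread of $\sqrt{dH}$. When $m\ll dH$, every member rejects the path and no correcting data arrive.

## 5 CONCLUSION

The critical size of a signed ensemble in linear MDPs is $\widetilde\Theta(dH)$. Taking absolute values removes the factor $H$, and in tabular MDPs it reduces the size to a constant. Our lower bound uses a prescribed sequence of initial states, and we do not prove it for a single initial state. Its logarithmic factors are large and have not been optimized.

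## A RELATED WORK

Table 1: Ensemble sizes for square-root regret with high probability.

| Setting and method | Sufficient | Necessary |
|---|---|---|
| Linear bandit, signed | $\widetilde{\mathcal O}(d)$ (Janz et al., 2024; 2026) | $\Omega(d)$ (Janz et al., 2026) |
| Linear MDP, signed | $\widetilde{\mathcal O}(dH)$ (Anonymous, 2027) | $\widetilde\Omega(dH)$ (**Theorem 1**) |
| Linear MDP, absolute | $\widetilde{\mathcal O}(d)$ (Anonymous, 2027) | |
| Tabular MDP, quantile | logarithmic (Cassel and Rosenberg, 2026) | |
| Tabular MDP, absolute | $3$ (**Theorem 2**) | |

**Ensemble sampling in bandits.** The method was formalized by Lu and Van Roy (2017). The closest lower bound is that of Janz et al. (2026): on the unit ball, the actions never leave the span of the initial perturbations. That obstruction disappears once $m\ge d$. Hwang and Oh (2026) reduce the logarithmic factor in the sufficient size by refreshing the ensemble.

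**Absolute perturbations and small ensembles.** Kitamura et al. (2026) study absolute perturbations in linear bandits. Theorem 2 combines the ensemble-average optimism of Anonymous (2027) with classical estimates on the escape of Brownian motion (Dvoretzky and Erdős, 1951). Cassel and Rosenberg (2026) obtain minimax regret with a logarithmic ensemble. Theorem 2 uses a constant ensemble, with worse dependence on $S$, $H$ and $\delta$.

**Bias from adaptive sampling.** The negative bias of adaptively sampled means is well known (Denrell and March, 2001; Nie et al., 2018). Adding many biases of size $m^{-1/2}$ is the idea behind attacks on holdout sets (Blum and Hardt, 2015). Those attacks rely on an analyst who observes statistics and reacts to them. In our construction the algorithm does this to itself.

## B THEORETICAL GUARANTEES

### B.1 Regret Lower Bound for the Signed Mode

**Conventions.** Since $B\ge d\ge\log^CB$ and $B\ge4$, a large $C$ forces $B$ to exceed any given constant. Set
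$$\iota=\lceil\log B\rceil,\quad R=\iota,\quad \tau=\iota^{-16},\quad w=\iota^{40},\quad L=\lfloor H/2\rfloor-1,\quad G=\lceil m\iota^3/L\rceil .$$
Let $n_0,n,n_\infty$ be sufficiently large universal powers of $B,n_0,n$, respectively, rounded so that all phase lengths below are integers. Exponents in $\mathrm{poly}(\cdot)$ do not depend on these three choices. Put
$$\sigma=\eta/\sqrt n,\qquad \varrho=\iota^2\sigma,\qquad \varepsilon=n^{-1/5}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\mathrm{poly}(n_\infty)e^{-c\iota^2}$. This is below $1/n$ for large $B$, and the notion survives union bounds over $\mathrm{poly}(n_\infty)$ events.

We specify features $\varphi$ of norm at most $\sqrt2$ and take $\phi=\varphi/\sqrt2$. Running the algorithm with $(\phi,\lambda,g)$ or with $(\varphi,2\lambda,g/\sqrt2)$ gives the same values and the same norms $\|\cdot\|_{\Lambda^{-1}}$. We use the second form and keep the symbols $\lambda,g$. We often use the fact that
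$$\|\varphi\|_{\Lambda_h^{-1}}\le t^{-1/2}\quad\text{if }\varphi\text{ has been played }t\text{ times at step }h.\tag{1}$$

#### B.1.1 The hard instance

**Routes and payloads.** Call the first $\lfloor d/2\rfloor$ coordinates *routes* and the others *payloads*. Coordinates are named separately at each step. Every feature is $e_\rho+\psi$, where $\rho$ is a route and $\psi$ is a payload vector of norm at most one. The route alone determines the reward and the next-state law.

We identify a state with its step and its set of one or two features. A single feature is shared by both actions. Route $0$ leads to the *sink* $\{e_0\}$, as do all unused routes. Rewards are zero unless stated. For a payload $v$, the states $\{e_0+e_v\}$ and $\{e_0-e_v\}$ are its *write states*, and $\{e_0+e_v,\,e_0-e_v\}$ is its *read state*.

**Selectors.** For each $\ell\in[L]$ there are $G$ *selectors* on disjoint coordinates. A selector has:

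- routes $(p,\varsigma)$ at step $2\ell$, for $0\le p\le R$ and $\varsigma\in\{+,-\}$;
- decision states $D_p=\{e_{(p,+)},e_{(p,-)}\}$ at step $2\ell$;
- payloads $Y$ and $(p,\varsigma,i)$ at step $2\ell+1$, for $0\le p<R$ and $i\in[w]$.

Route $(p,\varsigma)$ draws $i\in[w]$ uniformly and moves as follows.

- With probability $1/5$, it goes to the read state of $(p-1,-\varsigma,i)$. For $p=0$ it goes to $\{e_0+\varsigma e_Y\}$ instead.
- With probability $4/5$, it goes to a uniformly chosen write state of $(p,\varsigma,i)$. Route $(R,+)$ uses the write states of $Y$ instead, and $(R,-)$ goes to the sink.

**The corridor.** At step $2\ell+1$, let $y=G^{-1/2}\sum e_Y$, summed over the $G$ selectors there. The *corridor* uses routes $\mathsf a,\mathsf b,\mathsf c$ and new payloads $\nu_1,\dots,\nu_w$ at each step $2\ell+2$.

- At step $1$, route $\mathsf c$ leads to $\{e_{\mathsf c}\}$. At step $2L+2$ it leads to the sink.
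- At step $2\ell$ with $\ell\le L$, route $\mathsf c$ leads to $\{e_{\mathsf a}\}$ with probability $3/4$ and to the *fork* $\{e_{\mathsf a}+y,\,e_{\mathsf b}\}$ with probability $1/4$.
- At step $2\ell+1$, route $\mathsf a$ pays $\varrho$ and leads to $\{e_{\mathsf c}\}$. Route $\mathsf b$ leads to $\{e_{\mathsf c}+e_{\nu_i},\,e_{\mathsf c}-e_{\nu_i}\}$ with $i$ uniform.

Finally, $s_\star=\{e_{\mathsf c},e_{\mathsf f}\}$ at step $1$, where route $\mathsf f$ pays $L\varrho-\sigma$ and leads to the sink. The corridor has optimal value $L\varrho$, so choosing $\mathsf f$ at $s_\star$ costs $\sigma$.

**Initial states.** To *deliver* $q(s)$ visits to each state $s$ of a list, reserve a new route at every step and form the chain of its single-feature states. Choose the exit probabilities so that the chain exits to $s$ with probability proportional to $q(s)$. Then start $\sum_sq(s)$ episodes at the head of the chain. No choice is made along the way, and w.o.p. $s$ receives $q(s)\pm\iota\sqrt{q(s)}$ of these episodes. The schedule has seven phases.

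1. Start $n_\infty$ episodes at $\{e_{\mathsf f}\}$.
2. Deliver $n$ visits to each $\{e_{(p,\varsigma)}\}$ of each selector. If $m$ is even, give each $\{e_{(0,+)}\}$ an extra $\tau n/m$.
3. In rounds $p=0,\dots,R$, deliver visits to each $D_p$: $\tau n$ visits if $p=0$, and $n$ otherwise.
4. At each step $2\ell+1$, deliver $3n_0/4$ visits to $\{e_{\mathsf a}\}$ and $n_0/4$ to $\{e_{\mathsf b}\}$.
5. Start $n$ episodes at $\{e_{\mathsf c}\}$.
6. At each step $2\ell+2$, deliver $n_\infty$ visits to each $\{e_0+e_{\nu_i}\}$.
7. Start all remaining episodes at $s_\star$.

Each step uses $\mathcal O(GRw)=\mathcal O(\iota^{41}(1+m\iota^3/H))$ coordinates, which is at most $\lfloor d/2\rfloor$ for large $C$. There are $\mathrm{poly}(B)$ states, and the rewards lie in $[0,1]$. Let $\omega_h,\mu_h$ vanish on payloads and equal $\sqrt2$ times the reward and next-state law on each route. Since there are at most $d/2$ routes, Definition 1 holds.

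#### B.1.2 Regression error

Call a set $I$ of coordinates *closed* at step $h$ if every feature played there so far is supported in $I$ or in its complement.

**Lemma 1** (Regression error)**.** *W.o.p., the following hold in all episodes $k\le e^B$ and for all $h,j$. For every vector $x$,*
$$|\langle x,z_h^j\rangle|\le\eta\,\mathrm{poly}(B)\,\|x\|_{\Lambda_h^{-1}}.\tag{2}$$
*If $I$ is closed and $\varphi=\varphi(s,a)$ is supported in $I$, then*
$$\big|(\widetilde Q_h^j-r_h-P_hV_{h+1}^j)(s,a)-\langle\varphi,z_h^j\rangle\big|\le \upsilon\,\mathrm{poly}(B)\,\|\varphi\|_{\Lambda_h^{-1}},\tag{3}$$
*where $\upsilon$ bounds the rewards of the routes in $I$ and the values $|V_{h+1}^j|$ at their successors.*

#### B.1.3 Bias of a selector

We draw the randomness in advance. Each selector route and each route $\mathsf b$ receives an i.i.d. list of next states, consumed in order. Each selector route and each payload $v$ receives independent standard Brownian motions $W_v^j$, $j\in[m]$.

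On the $t$-th play of a selector route $v$, set $\xi^j=\eta(W_v^j(t)-W_v^j(t-1))$. On the $t$-th play of a payload $v$ in a feature $e_0+\varsigma e_v$ or $e_{\mathsf c}+\varsigma e_v$, set $\xi^j=\varsigma\eta(W_v^j(t)-W_v^j(t-1))$. The sign is chosen before the increment is revealed, so this construction has the correct law. During phases 2–3, a selector coordinate played $t_v$ times has
$$\zeta_v^j=\lambda g_v^j+\eta W_v^j(t_v).$$

Call the deliveries of phases 2–3 and the selector lists *typical* if two conditions hold. First, the delivery counts obey the bounds above. Second, each state's count in each list prefix of length at most $3n$ is within $\iota\sqrt n$ of its mean. This holds w.o.p. and is independent of $(W,g,J)$.

The *ideal process* runs phases 2–3 on the same random variables, but treats the sink as exactly known. Put $\vartheta_v^j=\zeta_v^j/(t_v+\lambda)$. Member $j$ gives value $0$ to the sink, $\pm\vartheta_v^j$ to $\{e_0\pm e_v\}$, and $|\vartheta_v^j|$ to the read state of $v$. At $D_p$ it compares the two routes by
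$$Q_\rho^j=\frac{\zeta_\rho^j+(\text{sum of these values over the }t_\rho\text{ observed successors of }\rho)}{t_\rho+\lambda}.\tag{4}$$
For a selector, let $N$ be the count of $Y$ at the end of the ideal process, and put $X^j=\sqrt n\,W_Y^j(N)/N$.

**Lemma 2** (Selection bias)**.** *Condition on typical deliveries and lists. The vectors $(X^j)_{j\in[m]}$ of different selectors are independent. Each $X^j$ is $\mathcal O(1)$-sub-Gaussian, and*
$$-C/\sqrt m\le\mathbb EX^j\le-c/\sqrt m .$$

**Lemma 3** (Coupling)**.** *With probability $1-\mathcal O(1/n)$, the algorithm and the ideal process make the same choices at all decision states in phase 3.*

Let $X_\ell^j$ be $G^{-1/2}$ times the sum of $X^j$ over the selectors with index $\ell$. We have $G\le m\iota^3\le GL$. Lemma 2 and sub-Gaussian concentration therefore give, w.o.p. for all $j,\ell$,
$$|X_\ell^j|\le C\iota^{3/2},\qquad \sum_{\ell=1}^LX_\ell^j\le\sqrt L\,\big(-c\iota^{3/2}+\iota\big).\tag{5}$$

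#### B.1.4 Cumulative regret

**Lemma 4** (Corridor values)**.** *Outside an event of probability $\mathcal O(1/n)$, the following holds in every episode $k\le e^B$ of phase 7, provided that all earlier episodes of this phase chose $\mathsf f$. For all $j$,*
$$Q_1^j(s_\star,\mathsf c)\le L\varrho+\frac\sigma4\sum_\ell X_\ell^j+C\iota\sigma\sqrt L,\qquad Q_1^j(s_\star,\mathsf f)\ge L\varrho-2\sigma .$$

*Proof of Theorem 1.* By (5), the first bound in Lemma 4 is below $L\varrho-3\sigma$ for large $B$. By induction over phase 7, every member strictly prefers $\mathsf f$ until episode $e^B$. Each such episode has regret $\sigma$, and all other episodes have nonnegative regret.

For large $C$, phases 1–6 last at most $B^C$ episodes and $\sigma\ge B^{-C}$. Hence $\mathrm{Regret}(K)\ge B^{-C}K-1$ for all $K\le e^B$. The failure probability is $\mathcal O(1/n)\le1/B$. □

### B.2 Regret Bound for the Absolute Mode

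*Proof of Theorem 2.* Consider a triple $o=(h,s,a)$ visited $t-1$ times. Counting the prior as the first increment, the absolute mode gives
$$Q_h^j(s,a)=\widehat{\mathcal T}V_{h+1}^j+\frac{\eta|W_o^j(t)|}t,\qquad \widehat{\mathcal T}V=\frac1t\sum_{i<t}\big[r_h(s,a)+V(s_i')\big],$$
where $W_o=(W_o^j)_j$ is a standard Brownian motion in $\mathbb R^m$.

Fix $\delta'\in(0,1]$ and $\epsilon\in(0,1]$, and let $\kappa=\log(2mSAHK/\delta')$. Apply Hoeffding's inequality with a union bound over sign vectors in $\mathbb R^S$, together with Gaussian tail bounds. With probability $1-\delta'$, for all $o,j,V$ and $t\le K$,
$$|\widehat{\mathcal T}V-r_h-P_hV|\le C(1+\|V\|_\infty)\sqrt{S\kappa/t},\qquad |W_o^j(t)|\le C\sqrt{t\kappa}.\tag{6}$$
Set $\beta=2CH\sqrt{S\kappa}$ and $\eta=m\beta/\epsilon$, and define
$$f_o=\max_{t\in[K]}\ t^{-1/2}\,\mathbb 1\{\|W_o(t)\|_2\le\epsilon\sqrt t\}.$$

**Ensemble-average optimism.** The average over members of the perturbation term is at least $\beta/\sqrt t-\beta f_o$. Let $\bar V_h$ be the ensemble average of $V_h^j$, and let $U_h=\min(\bar V_h,V_h^*)\in[0,H]$. The operator $\widehat{\mathcal T}$ is affine and monotone, so (6) gives $U_h\ge r_h+P_hU_{h+1}-\beta f_o$ at the optimal action. Iterating,
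$$V_1^*(s)-\bar V_1(s)\le\beta F(s),\qquad F(s)=\mathbb E_{\pi^*}\Big[\sum_hf_{(h,s_h,a_h)}\,\Big|\,s_1=s\Big].$$

**Cumulative regret.** By (6), $0\le V_h^j\le H(1+C\eta\sqrt\kappa)$. Every Bellman residual is therefore $\widetilde{\mathcal O}(\eta H\sqrt{S/t})$. The difference between $V_1^{J_k}$ and the value of its greedy policy is the expected sum of these residuals along that policy.

The realized values of $t^{-1/2}$ sum to at most $2H\sqrt{SAK}$. Two applications of Azuma's inequality give, with probability $1-3\delta'$,
$$\mathrm{Regret}(K)\le\widetilde{\mathcal O}\big(\epsilon^{-1}H^3S^{3/2}\sqrt{AK}\big)+\beta\sum_kF(s_{k,1}).\tag{7}$$

**Returns to the origin.** Let $p_i$ be the probability that $\|W_o(t)\|_2\le\epsilon\sqrt t$ for some integer $t\in[2^i,2^{i+1})$. Then
$$p_i\le C_m\min\{2^i\epsilon^m,\ \epsilon^{m-2}\}.$$
The first bound is a union bound, and the second is trivial for $m=2$. For $m\ge3$, apply Lemma 6 at time $2^i$ with radius $\epsilon2^{(i+1)/2}$, and use $\mathbb E\|W_o(1)\|_2^{2-m}<\infty$. Consequently,
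$$\mathbb Ef_o\le\sum_{i\ge0}2^{-i/2}p_i\le C_m\epsilon^{m-1},\qquad \Pr(f_o\ne0)\le C_m\epsilon^{m-2}\log(2K).$$

For part 1, take $\delta'=1/K$ and $\epsilon=K^{-1/(2m)}$ in (7). The initial states are fixed, so $\mathbb EF(s_{k,1})\le C_mH\epsilon^{m-1}$.

For part 2, take $\delta'=\delta/4$ and $\epsilon^{m-2}=\delta/(4C_mSH\log(2K))$. With probability $1-\delta/4$, $f_o$ vanishes at all $SH$ triples used by $\pi^*$, so $F=0$. □

### B.3 Proofs of Technical Lemmas

#### B.3.1 Proof of Lemma 1

Up to episode $e^B$, $\log\det(\Lambda_h/\lambda)\le\mathrm{poly}(B)$. Lemma 5 with failure probability $e^{-B}$, and a Gaussian bound on $g_h^j$, give $\|\zeta_h^j\|_{\Lambda_h^{-1}}\le\eta\,\mathrm{poly}(B)$. This proves (2).

Lemma 5 also bounds $\|E_{s'}\|_{\Lambda_h^{-1}}$ by $\mathrm{poly}(B)$ for every state $s'$, where
$$E_{s'}=\sum_i\varphi_{i,h}\big[\mathbb 1\{s_{i,h+1}=s'\}-P_h(s'\mid s_{i,h},a_{i,h})\big].$$
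Let $\theta$ be the vector supported on routes with $\langle\varphi,\theta\rangle=r_h+P_hV_{h+1}^j$. Then
$$\hat\theta_h^j-\theta=\Lambda_h^{-1}\Big[\sum_{s'}V_{h+1}^j(s')E_{s'}-\lambda\theta\Big].$$
Since $I$ is closed, $\Lambda_h$ is block diagonal and this identity restricts to $I$. Only successors of routes in $I$ then contribute, and $\|\theta_I\|_2\le2\upsilon\sqrt d$. Cauchy–Schwarz gives (3). □

#### B.3.2 Proof of Lemma 2

Each episode of phases 2–3 visits one selector. Given the deliveries and lists, different selectors depend on disjoint parts of $(W,g,J)$, which proves independence. We always have $n\le N\le3n$. Thus $|X^j|\le\max_{t\le3n}|W_Y^j(t)|/\sqrt n$, which is $\mathcal O(1)$-sub-Gaussian. It remains to estimate the mean. By scaling, take $\eta=1$.

**Configurations.** A *configuration* of round $p$ is a possible value of the counts of the routes of rounds $0$, $p-1$ and $p$. There are at most $(3n)^6$ configurations. Given the lists and deliveries, a configuration determines all counts in (4) for that round. For a fixed configuration, the margins
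$$M^j=\sqrt n\,\big(Q_{(p,+)}^j-Q_{(p,-)}^j\big)$$
are therefore i.i.d. over $j$. Define the *drift* $b=\frac1m\sum_j\operatorname{sign}M^j$.

The sign of the next decision has conditional mean $b$. By Azuma's inequality, w.o.p. the sum of the signs over any interval of decisions is within $\varepsilon n$ of the sum of the drifts. Let $u_p$ be the value of $(t_{(p,+)}-t_{(p,-)})/n$ at the end of round $p$.

We simplify (4) in three ways. We drop $\lambda$ and $g$. We replace observed successor frequencies by their probabilities, so that the two write states of an output payload cancel. We also replace each payload count by its expected value given the route counts, a change of $\mathcal O(\iota\sqrt n)$.

All counts are at least $n/(2w)$. Gaussian bounds on the increments of $W$ show that these changes alter $M^j$ by at most $\mathrm{poly}(B)n^{-1/4}\le\varepsilon$. This holds w.o.p. for all members and configurations.

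**Step 1: the vote.** Throughout round $0$, both route counts are $n+\mathcal O(\tau n)$ and the count of $Y$ is $6n/5+\mathcal O(\tau n)$. Put
$$U^j=\frac{W_Y^j(6n/5)}{\sqrt n},\qquad Z^j=\frac{W_{(0,+)}^j(n)-W_{(0,-)}^j(n)}{\sqrt n}+\frac{U^j}3,\qquad \Sigma_0=\frac1m\sum_j\operatorname{sign}Z^j .$$
W.o.p., $|M^j-Z^j|\le C\iota\sqrt\tau\le\iota^{-6}$ in all configurations of this round. Let $\mathcal U=\{j:|Z^j|\le\iota^{-6}\}$. Then
$$m(b-\Sigma_0)=\sum_j\mathbb 1\{j\in\mathcal U\}\,(\operatorname{sign}M^j-\operatorname{sign}Z^j).$$

Round $0$ has no read states, so $M^j$ is exactly linear in the Gaussian variables of member $j$. The summands are thus independent and symmetric. Hoeffding's inequality, conditional on their absolute values, bounds the sum in absolute value by $2\iota\sqrt{|\mathcal U|}$, w.o.p. in all configurations.

Since $\mathbb E|\mathcal U|\le m\iota^{-6}$, we have $|\mathcal U|\le m\iota^{-5}$ with probability $1-1/\iota$. In that case $|b-\Sigma_0|\le2\iota^{-3/2}/\sqrt m$ throughout the round.

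Let $\Sigma=\Sigma_0+\mathbb 1\{m\text{ even}\}/m$. Including the extra visits of phase 2,
$$u_0=\tau\Sigma+\mathcal O\big(\tau\iota^{-3/2}/\sqrt m+\varepsilon\big).$$
The integer $m\Sigma$ is odd, and it takes each value with probability at most $m^{-1/2}$. Hence $\Pr(|\Sigma|<1/(\iota\sqrt m))\le2/\iota$. With probability $1-\mathcal O(1/\iota)$, we conclude that
$$\operatorname{sign}u_0=\operatorname{sign}\Sigma,\qquad |u_0|\ge u_{\min}:=\iota^{-17}/(2\sqrt m).\tag{8}$$

**Step 2: amplification.** We claim that w.o.p., for every $p\ge1$,
$$u_{p-1}\ge u_{\min}\quad\Longrightarrow\quad u_p\ge\min\{1,3u_{p-1}\}-\mathcal O(\varepsilon),\tag{9}$$
and likewise with all signs reversed.

Fix a configuration of round $p$. Write $N_\pm$ for the counts of $(p-1,\pm)$ and $t_\pm$ for those of $(p,\pm)$. All four lie in $[0.9n,2.1n]$. Let $x=(N_+-N_-)/n$ and $u=(t_+-t_-)/n$, and suppose that $x\ge u_{\min}$ and $u\le3x$.

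Each payload read by route $(p,\varsigma)$ has expected count $T_\varsigma=(4N_{-\varsigma}+t_\varsigma)/(5w)$. Thus $M^j$ is within $\varepsilon$ of
$$\gamma^j+a_+A_+^j-a_-A_-^j,\qquad a_\varsigma=\tfrac15\sqrt{n/T_\varsigma}=\Theta(\sqrt w).$$
Here $\gamma^j$ is centered Gaussian with variance $n/t_++n/t_-=\Theta(1)$. Each $A_\pm^j$ is an average of $w$ independent absolute values of standard Gaussians. The three variables are independent.

Since $T_--T_+=(4x-u)n/(5w)\ge xn/(5w)$, we have $a_+-a_-\ge c\sqrt w\,x$. Also $A_+^j\ge1/2$ w.o.p. Absorbing $\varepsilon$, we obtain
$$M^j\ge\Xi^j+\chi,\qquad \Xi^j=\gamma^j+a_-(A_+^j-A_-^j),\qquad \chi=c\sqrt w\,x .$$
The variable $\Xi^j$ is symmetric and $\mathcal O(1)$-sub-Gaussian. Its density is at least $c$ on $[-1,1]$, because it is $\gamma^j$ plus an independent term that is $\mathcal O(1)$ with probability $1/2$.

If $\chi\ge\iota$, then w.o.p. all margins are positive and $b=1$. Otherwise, Hoeffding's inequality over the members gives w.o.p.
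$$b\ge c\min\{\chi,1\}-\frac\iota{\sqrt m}\ge\big(c\iota^{19}-2\iota^{18}\big)x\ge3x .$$
Here we used $\min\{\chi,1\}\ge\chi/\iota$ and $x\ge u_{\min}$. By a union bound, $b\ge\min\{1,3x\}$ in every such configuration.

The round starts with $u=\mathcal O(\varepsilon)$ and has $n(1+\mathcal O(\varepsilon))$ decisions. If $u$ never exceeds $3x$, summing the drifts gives (9). Otherwise the drift is nonnegative after the last time that $u>3x$, so $u_p\ge3x-\mathcal O(\varepsilon)$. This proves the claim.

By (9), the imbalance at least doubles until it reaches $1/3$. From the next round on, its magnitude is $1-\mathcal O(\varepsilon)$. Since $m\le B$, we have $2^{R-1}u_{\min}\ge1$. On (8), all but $\mathcal O(\varepsilon n)$ decisions of round $R$ therefore have the sign of $\Sigma$. With probability $1-\mathcal O(1/\iota)$,
$$|N-N_*|\le\tau n,\qquad N_*=\begin{cases}2n&\text{if }\Sigma>0,\\6n/5&\text{if }\Sigma<0.\end{cases}\tag{10}$$

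**Step 3: the bias.** Ties have probability zero, so the law of the ideal selector is invariant under permutations of the members. Thus $\mathbb EX^j=\mathbb E[\sqrt n\,\bar W(N)/N]$, where $\bar W=\frac1m\sum_jW_Y^j$ is $m^{-1/2}$ times a standard Brownian motion. Doob's inequality gives $|\mathbb EX^j|\le C/\sqrt m$.

Replacing $N$ by $N_*$ changes this expectation by $\mathcal O(\sqrt{\tau/m})$ on the event (10). Off that event, Cauchy–Schwarz bounds the change by $\mathcal O(1/\sqrt{\iota m})$.

The increments of $\bar W$ after time $6n/5$ are independent of $\Sigma$. With $\bar U=\frac1m\sum_jU^j$, it follows that
$$\mathbb E\Big[\frac{\sqrt n\,\bar W(N_*)}{N_*}\Big]=\mathbb E\Big[\bar U\Big(\frac23-\frac16\operatorname{sign}\Sigma\Big)\Big]=-\frac16\,\mathbb E[\bar U\operatorname{sign}\Sigma].$$
The pair $(U^j,Z^j)$ is Gaussian with a fixed positive correlation, so $\mathbb E[U^j\mid\operatorname{sign}Z^j]=c_0\operatorname{sign}Z^j$ for a universal $c_0>0$. Moreover, $\Sigma_0\operatorname{sign}\Sigma=|\Sigma_0|$. Khintchine's inequality gives
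$$\mathbb E[\bar U\operatorname{sign}\Sigma]=c_0\,\mathbb E|\Sigma_0|\ge c/\sqrt m .$$
For large $B$ this dominates both error terms. □

#### B.3.3 Proof of Lemma 3

Consider phase 3. By (1) and the triangle inequality, the features of all decision, read and write states of the selectors have $\|\varphi\|_{\Lambda^{-1}}\le\mathrm{poly}(B)/\sqrt n\le\alpha$. So $\mathrm{bdd}$ leaves their values unchanged, and the same holds at the sink.

Route $0$ together with the payloads is closed, and $\|e_0\|_{\Lambda^{-1}}\le n_\infty^{-1/2}$. Backward induction with Lemma 1 bounds the magnitude of every sink value by $\eta\,\mathrm{poly}(B)/\sqrt{n_\infty}$.

Let $\theta=\hat\theta_h^j+z_h^j$ at step $h=2\ell+1$, so that $\theta_0$ is the sink value there. The normal equation of a payload $v$ is
$$(t_v+\lambda)\theta_v+k_v\theta_0=\zeta_v^j+k_vV_{h+1}^j(\{e_0\}),$$
where $k_v$ is the sum of the signs with which $v$ was played. Since $|k_v|\le t_v$, we get $|\theta_v-\vartheta_v^j|\le\eta\,\mathrm{poly}(B)/\sqrt{n_\infty}$.

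Selector routes occur alone in their features, so the algorithm evaluates them by (4) with its own successor values. At equal counts, its margins therefore differ from the ideal ones by less than $n^{-8}$, in units of $\sigma$.

In a fixed configuration, an ideal margin in these units is a Gaussian of variance $\Theta(1)$, coming from $W_{(p,+)}^j$, plus an independent term. It lies in $[-n^{-8},n^{-8}]$ with probability $\mathcal O(n^{-8})$. There are $\mathrm{poly}(B)\,n^6$ choices of selector, round, configuration and member. With probability $1-1/n$, no ideal margin lies in this interval, and the two processes agree by induction. □

#### B.3.4 Proof of Lemma 4

We work on the events of Lemmas 1 and 3 and of (5). Consider an episode after phase 4. Assume inductively that no feature $e_{\mathsf a}+y$ has been played since phase 4 ended, and that the corridor has not been entered in phase 7. We omit the index $j$.

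**Step 1: counts and Bellman error.** Fix $\ell$. Let $t_{\mathsf a},t_{\mathsf b}$ be the counts of the two routes at step $2\ell+1$, and let $t=t_{\mathsf a}+t_{\mathsf b}\le2n$. Let $t_i$ be the number of visits to the $i$-th successor of $\mathsf b$.

Given the past, each arrival lands on $\{e_{\mathsf a}\}$ with probability $3/4$. So w.o.p. at least $0.7t$ arrivals did, and
$$n_0/5\le t_{\mathsf b}\le0.3t,\qquad \frac{t_{\mathsf b}}{2w}\le t_i\le t_i+\lambda\le\frac{2t_{\mathsf b}}w .$$
By (1) and the triangle inequality, all corridor features at steps $2\ell+1$ and $2\ell+2$ have $\|\varphi\|_{\Lambda^{-1}}\le\mathrm{poly}(B)/\sqrt{t_{\mathsf b}}\le\alpha$.

The routes $0,\mathsf a,\mathsf b,\mathsf c,\mathsf f$ together with the payloads form a closed set. Their successors are corridor states and the sink. Backward induction with Lemma 1 bounds the magnitudes of the values of these states, from step $3$ on, by $\eta\,\mathrm{poly}(B)/\sqrt{n_0}$. Substituting this into (3) gives, for the features just considered,
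$$|Q_h-r_h-P_hV_{h+1}-\langle\varphi,z_h\rangle|\le\frac{\eta}{B^2\sqrt{t_{\mathsf b}}}.\tag{11}$$
Sink values remain bounded by $\eta\,\mathrm{poly}(B)/\sqrt{n_\infty}$. After phase 5, the same argument covers steps $1$ and $2$, with error at most $\sigma/B^2$.

**Step 2: the payload $y$.** The feature $e_{\mathsf a}+y$ has been played $t'\le Ln_0$ times. Row $Y$ of $\Lambda z=\zeta$ reads
$$(N+\lambda)z_Y+k_Yz_0+\frac{t'}{\sqrt G}\langle e_{\mathsf a}+y,z\rangle=\lambda g_Y+\eta W_Y(N)+\frac1{\sqrt G}\sum\xi ,$$
where $|k_Y|\le N$ and the last sum has $t'$ terms. By (2) and Gaussian tail bounds, $z_Y=\sigma X+\mathcal O(\eta\,\mathrm{poly}(n_0)/n)$. Hence
$$\langle y,z\rangle=\sigma X_\ell+\mathcal O(\sigma/B^2)=\mathcal O(\iota^{3/2}\sigma).\tag{12}$$
Rows $\mathsf a$ and $\mathsf b$ read
$$(t_{\mathsf a}+\lambda)z_{\mathsf a}+t'\langle y,z\rangle=\zeta_{\mathsf a},\qquad (t_{\mathsf b}+\lambda)z_{\mathsf b}=\zeta_{\mathsf b}.\tag{13}$$
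W.o.p., each of the routes $\rho\in\{\mathsf a,\mathsf b,\mathsf c\}$ at these steps has $|\zeta_\rho|\le2\eta\iota\sqrt{t_\rho}$. It follows that $z_{\mathsf a}$, $z_{\mathsf b}$, $\langle y,z\rangle$ and $\varrho$ are all $\mathcal O(\iota^2\eta/\sqrt{t_{\mathsf b}})$.

**Step 3: every member takes route $\mathsf b$ in phase 5.** Before phase 6, the rows at step $2\ell+2$ are
$$(t+\lambda)z_{\mathsf c}+\sum_ik_iz_{\nu_i}=\zeta_{\mathsf c},\qquad k_iz_{\mathsf c}+(t_i+\lambda)z_{\nu_i}=\zeta_{\nu_i},\qquad |k_i|\le t_i .$$
Eliminating the $z_{\nu_i}$ gives $0.7t\,|z_{\mathsf c}|\le|\zeta_{\mathsf c}|+\sum_i|\zeta_{\nu_i}|$. Therefore
$$\sum_i(t_i+\lambda)|z_{\nu_i}|\ge\sum_i|\zeta_{\nu_i}|-t_{\mathsf b}|z_{\mathsf c}|\ge\frac47\sum_i|\zeta_{\nu_i}|-C\eta\iota\sqrt{t_{\mathsf b}} .$$

Given the list of route $\mathsf b$, each value of $t_{\mathsf b}$ determines all the $t_i$. For each such value, the variables $\lambda g_{\nu_i}+\eta W_{\nu_i}(t_i)$ are independent centered Gaussians of variance at least $\eta^2t_{\mathsf b}/(2w)$. A Chernoff bound and a union bound over $t_{\mathsf b}$ give $\sum_i|\zeta_{\nu_i}|\ge c\eta\sqrt{wt_{\mathsf b}}$ w.o.p. Thus
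$$\frac1w\sum_i|z_{\nu_i}|\ge c\,\iota^{20}\eta/\sqrt{t_{\mathsf b}} .$$
By (11) at steps $2\ell+2$ and $2\ell+1$, the advantage of $\mathsf b$ at the fork is
$$\frac1w\sum_i|z_{\nu_i}|+z_{\mathsf b}-z_{\mathsf a}-\langle y,z\rangle-\varrho+\mathcal O\big(\eta/\sqrt{t_{\mathsf b}}\big)>0 .$$
This carries the induction through phase 5. Phase 6 does not visit the corridor.

**Step 4: phase 7.** Now $t_{\mathsf a}=3n/4+\mathcal O(\iota\sqrt n)$ and $t_{\mathsf b}\ge n/5$. Each route $\mathsf c$ has count $n+\mathcal O(Ln_0)$. By phase 6, (1) and (2), we have $|z_{\nu_i}|\le\eta\,\mathrm{poly}(B)/\sqrt{n_\infty}$. Row $\mathsf c$ keeps the form given in Step 3, so together with (13),
$$z_{\mathsf a}=\frac{4\zeta_{\mathsf a}}{3n}+\mathcal O(\sigma/B^2),\qquad z_{\mathsf c}=\frac{\zeta_{\mathsf c}}n+\mathcal O(\sigma/B^2).$$
The terms $z_{\mathsf a}$, $z_{\mathsf b}$ and $\langle y,z\rangle$ are $\mathcal O(\iota^{3/2}\sigma)$, whereas $\varrho=\iota^2\sigma$. Hence $e_{\mathsf a}+y$ is now greedy at every fork. Unrolling (11) along the corridor gives
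$$Q_1(s_\star,\mathsf c)=L\varrho+\frac\sigma4\sum_\ell X_\ell+\frac4{3n}\sum\zeta_{\mathsf a}+\frac1n\sum\zeta_{\mathsf c}+\mathcal O(\sigma/B),$$
where the last two sums run over the steps of the corridor.

Apart from negligible prior terms, each of these two sums contains $\mathcal O(Ln)$ perturbations. Whether a perturbation is included is decided before it is drawn. Their total contribution is therefore $\mathcal O(\iota\sigma\sqrt L)$ w.o.p., which proves the first bound.

For the second bound, $\|e_{\mathsf f}\|_{\Lambda^{-1}}\le n_\infty^{-1/2}$. Lemma 1 and the bound on sink values give $Q_1(s_\star,\mathsf f)\ge L\varrho-2\sigma$.

An episode that chooses $\mathsf f$ adds only the features $e_{\mathsf f}$ and $e_0$. The argument controls their effect solely through Lemma 1, which holds up to episode $e^B$. Both bounds therefore hold simultaneously in all the episodes claimed. □

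## C AUXILIARY LEMMAS

**Lemma 5** (Theorem 1 in Abbasi-Yadkori et al. (2011))**.** *Let $x_t\in\mathbb R^d$ be predictable, and let $\xi_t$ be adapted, conditionally centered and conditionally $\eta$-sub-Gaussian. Put $\Lambda_t=\lambda I+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{i\le t}x_i\xi_i\Big\|_{\Lambda_t^{-1}}^2\le\eta^2\big[\log\det(\Lambda_t/\lambda)+2\log(1/\delta)\big].$$

**Lemma 6** (Chapter 3 of Mörters and Peres (2010))**.** *For $m\ge3$, Brownian motion in $\mathbb R^m$ started at $x\ne0$ ever enters the centered ball of radius $a$ with probability $\min\{1,(a/\|x\|_2)^{m-2}\}$.*
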